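# Value Iteration for Stochastic Parity Games: A Counterexample, a One-Line Repair, and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phalakarn and Hasuo proposed a bounded value iteration algorithm for stochastic parity games. Their main theorem states that it terminates on all inputs and returns the value up to a given precision. We show that this theorem is false as stated: in exact arithmetic, the algorithm runs forever on a game with four states. We then change one line, so that the $i$-th iteration keeps every action within $1/i$ of the best estimate. For the repaired algorithm we prove the full statement, for all finite stochastic parity games and all positive precisions, with an explicit (exponential) bound on the number of iterations. The proof rests on one inequality about a single iteration and takes no limit of the iterates.

**Keywords:** Stochastic parity game · Bounded value iteration · End component · Termination.

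## 1 Introduction

**Stochastic Parity Games.** In a stochastic parity game (SPG), two players, Even ($\square$) and Odd ($\triangle$), move a token through a finite set of states. The owner of the current state picks an action, and the action determines the distribution of the next state. States carry priorities, and Even wins if the least priority seen infinitely often is even. The *value* of a state is the winning probability that Even can guarantee from it.

**Previous Works: Bounded Value Iteration.** Bounded value iteration (BVI) improves a lower and an upper bound on the value until they are close. Phalakarn and Hasuo [13] gave such an algorithm for SPGs, called SPG-BVI. Each iteration applies the Bellman operator and keeps the actions that look best. It then solves the resulting subgame qualitatively and tightens the bounds on certain end components. Their main theorem [13, Theorem 4.14] says that SPG-BVI always terminates with an $\varepsilon$-approximation of the value. Its proof, the only one we know of, passes to the limit of the bounds and argues that this limit is a fixed point of the iteration.

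**This Work: A Repair with a Short Proof.** That theorem cannot be proved as stated, because SPG-BVI need not terminate. Two actions may be tied in the limit although one of them looks strictly worse in every iteration after the first. The algorithm then keeps discarding an action that it needs.

We repair this by keeping, in iteration $i$, all actions within a *tolerance* $\eta_i$ of the best. The tolerance also simplifies the analysis. We show that either some bound moves by more than $\eta_i$ in iteration $i$, or the bounds are already within $C\eta_i$ of each other, where $C$ depends only on the game. The total movement is finite, so termination follows whenever $\eta_i\to0$ and $\sum_i\eta_i=\infty$.

**Contributions.** We give a counterexample to the termination of SPG-BVI (Proposition 4.3). We prove termination and correctness of the repaired algorithm on all inputs, with an iteration bound (Theorem 4.7). For the unmodified algorithm, our argument gives correctness upon termination, and gives termination under the stabilization property that [13] asserts without proof (Proposition 4.8). The only result on SPGs that our proofs import is the existence of optimal memoryless strategies, which [13] also uses.

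**Organization.** Section 2 fixes notation and Section 3 discusses earlier work. Section 4 contains the algorithm, the counterexample, the proof, and a comparison with [13]. Section 5 concludes.

## 2 Preliminaries

**Notation 2.1.** Functions on a finite set $S$ are ordered pointwise, and $\|f\|:=\max_{s\in S}|f(s)|$. The constant functions $0$ and $1$ are written $\bot$ and $\top$. SCC stands for strongly connected component. An SCC is *bottom* if no edge leaves it.

### 2.1 Stochastic Parity Games

**Definition 2.2 (stochastic parity game $\mathcal G$).** An SPG $\mathcal G=(S,S_\square,S_\triangle,A,\mathrm{Av},\delta,\mathcal P)$ has a finite state set $S=S_\square\uplus S_\triangle$ and a finite action set $A$. Each state $s$ has a priority $\mathcal P(s)\in\mathbb N$ and a nonempty set $\mathrm{Av}(s)\subseteq A$ of actions. Each $a\in\mathrm{Av}(s)$ has a distribution $\delta(s,a,\cdot)$ on $S$, with support $\mathrm{Post}(s,a)$. A *subgame* is obtained by replacing each $\mathrm{Av}(s)$ with a nonempty subset $\mathrm{Av}'(s)$.

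A *path* is a sequence $s_0a_0s_1a_1\ldots$ with $a_j\in\mathrm{Av}(s_j)$ and $s_{j+1}\in\mathrm{Post}(s_j,a_j)$. A *strategy* of a player chooses an available action after each finite path that ends in a state of that player. It is *memoryless* if the choice depends only on that state. Strategies $\sigma$ of Even and $\tau$ of Odd induce a probability measure $\mathbb P_s^{\sigma,\tau}$ on the infinite paths from $s$.

**Parity Objective.** Let $\mathrm{Parity}$ be the set of infinite paths on which the least priority occurring infinitely often is even.

**Theorem 2.3 (optimal memoryless strategies [5, 15]).** *For every SPG there are a function $\mathcal V:S\to[0,1]$ and memoryless strategies $\sigma^*,\tau^*$ such that, for all states $s$ and all strategies $\sigma,\tau$,*
$$\mathbb P_s^{\sigma,\tau^*}(\mathrm{Parity})\le\mathcal V(s)\le\mathbb P_s^{\sigma^*,\tau}(\mathrm{Parity}).$$

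We call $\mathcal V$ the *value function* and $\sigma^*,\tau^*$ *optimal*. The *winning sets* are $W_\square:=\mathcal V^{-1}(1)$ and $W_\triangle:=\mathcal V^{-1}(0)$.

**End Component.** We use the same notions as [13].

**Definition 2.4 (end component $E$).** An *end component* (EC) $E=(S_E,\mathrm{Av}_E)$ consists of a nonempty set $S_E\subseteq S$ and nonempty sets $\mathrm{Av}_E(s)\subseteq\mathrm{Av}(s)$ for $s\in S_E$, such that these actions have all their successors in $S_E$ and make $S_E$ strongly connected.

The EC is *within* $(W,\mathrm{Av}')$ if $S_E\subseteq W$ and it uses only actions of $\mathrm{Av}'$. Such an EC is *maximal* if no other EC within $(W,\mathrm{Av}')$ contains it. It is *bottom* if $\mathrm{Post}(s,a)\subseteq W$ implies $\mathrm{Post}(s,a)\subseteq S_E$, for all $s\in S_E$ and $a\in\mathrm{Av}'(s)$. We write $\mathrm{BMEC}(W,\mathrm{Av}')$ for the set of bottom maximal ECs within $(W,\mathrm{Av}')$.

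### 2.2 Bellman Operator

**Definition 2.5 (Bellman operator $\Phi$).** For $f:S\to[0,1]$, let $\phi_f(s,a):=\sum_{s'}\delta(s,a,s')f(s')$ and
$$(\Phi f)(s):=\begin{cases}\max_{a\in\mathrm{Av}(s)}\phi_f(s,a)&\text{if }s\in S_\square,\\ \min_{a\in\mathrm{Av}(s)}\phi_f(s,a)&\text{if }s\in S_\triangle.\end{cases}$$

Being built from averages, maxima and minima, $\Phi$ is monotone and *nonexpansive*: $\|\Phi f-\Phi f'\|\le\|f-f'\|$. The parity objective ignores finite prefixes, so conditioning on the first step in Theorem 2.3 gives
$$\Phi\mathcal V=\mathcal V,\qquad \phi_{\mathcal V}(s,\sigma^*(s))=\mathcal V(s)\quad\text{for }s\in S_\square. \tag{1}$$

## 3 Related Work

### 3.1 Solving Qualitative SPGs

The winning sets can be computed by reduction to non-stochastic parity games [4] or by a direct recursion [9]. As in [13], this computation is a subroutine. Any correct method will do.

### 3.2 Solving Quantitative SPGs

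**Problem 3.1 (quantitative SPG problem).** From an SPG $\mathcal G$, a state $s_{\rm init}$ and $\varepsilon>0$, compute a number within $\varepsilon$ of $\mathcal V(s_{\rm init})$.

The classical solution is strategy iteration [3, 10]. A recent preprint [1] gives polynomial-time approximation, even for concurrent games, by a different method. Our subject is the convergence of BVI, and we claim no improvement in the complexity of Problem 3.1.

Several ideas used below come from earlier work on value iteration.

- Lowering an upper bound to the best exit of an EC of a game is the *deflation* of Kelmendi et al. [11]. The two-sided version appears in [12]. Its combination with qualitative parity analysis is due to [13].
- Following the successors of a state where the gap between two bounds is largest is the *maximality inheritance principle* of Phalakarn, Tsai and Hasuo [14], who trace it to [2, Theorem 10.19]. We use an approximate form of it. Estimates through a power of the least transition probability are standard; see [8].
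- Keeping nearly optimal actions under a slowly vanishing tolerance is an old device for Markov decision processes; see Federgruen and Schweitzer [6, 7].

## 4 The Repaired BVI Algorithm for SPG

### 4.1 Intuition

Suppose that Even wins almost surely as long as Odd stays in an EC. Then Odd can do no better than its cheapest exit, so the lower bound on the EC may be raised to the estimate for that exit.

Now suppose that we discard only actions that look worse than the best by more than $\eta$. Every exit of Odd from the ECs in question turns out to be a discarded action. So either the update raises some bound by more than $\eta$, or Odd has no exit and the lower bound becomes $1$. An iteration with little movement has therefore settled all the ECs that it treats. Every state can reach one of them, and this forces the gap to be small everywhere.

### 4.2 Algorithm

**Definition 4.1 (exit value [13]).** An *exit* of an EC $E$ is a pair $(s,a)$ with $s\in S_E$ and $a\in\mathrm{Av}(s)\setminus\mathrm{Av}_E(s)$. It belongs to the owner of $s$. Let $\mathrm{Exit}_\triangle(E,f)$ be the minimum of $\phi_f$ over Odd's exits, or $1$ if there are none. Let $\mathrm{Exit}_\square(E,f)$ be the maximum of $\phi_f$ over Even's exits, or $0$ if there are none.

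For functions $\ell,u$ and a tolerance $\eta\ge0$, define the nonempty action sets
$$\mathrm{Av}[\ell,u,\eta](s):=\begin{cases}\{a\in\mathrm{Av}(s):\phi_u(s,a)\ge(\Phi u)(s)-\eta\}&\text{if }s\in S_\square,\\ \{a\in\mathrm{Av}(s):\phi_\ell(s,a)\le(\Phi\ell)(s)+\eta\}&\text{if }s\in S_\triangle.\end{cases} \tag{2}$$

**Algorithm 1:** SPG-BVI with tolerances $\eta_1,\eta_2,\ldots\ge0$.

```
 1  SPG-BVI(G, s_init, ε)
 2    ℓ_0 ← ⊥;  u_0 ← ⊤;  i ← 0
 3    while u_i(s_init) − ℓ_i(s_init) > 2ε do
 4      i ← i+1;  ℓ_i ← Φ ℓ_{i−1};  u_i ← Φ u_{i−1}
 5      Av′ ← Av[ℓ_i, u_i, η_i]
 6      G′ ← the subgame of G with actions Av′
 7      W′_□, W′_△ ← the winning sets of G′
 8      foreach E ∈ BMEC(W′_□, Av′) do
 9        ℓ_i ← max(ℓ_i, Exit_△(E, ℓ_i)) on S_E
10      foreach E ∈ BMEC(W′_△, Av′) do
11        u_i ← min(u_i, Exit_□(E, u_i)) on S_E
12    return (ℓ_i(s_init) + u_i(s_init)) / 2
```

With $\eta_i=0$ for all $i$, this is exactly [13, Algorithm 2], which we call the *original algorithm*. The *repaired algorithm* takes $\eta_i=1/i$. Only Line 5 differs. As in [13], arithmetic is exact and exits are taken in $\mathcal G$.

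Outside the pseudocode, $\ell_i$ and $u_i$ denote the bounds at the end of iteration $i$. The ECs in Lines 8 and 10 are said to be *treated* in that iteration.

The algorithm is self-dual. Swapping the players, adding $1$ to all priorities and replacing $(\ell,u)$ with $(1-u,1-\ell)$ turns an execution into an execution. Each statement about Even and $\ell$ thus has a dual about Odd and $u$.

**Lemma 4.2.** *Consider any iteration, and let $\sigma'$ be an optimal memoryless strategy of Even in $\mathcal G'$.*

*(i) Let $E\in\mathrm{BMEC}(W'_\square,\mathrm{Av}')$ and $s\in S_E$. Then $\sigma'(s)\in\mathrm{Av}_E(s)$ if $s\in S_\square$, and $\mathrm{Av}_E(s)=\mathrm{Av}'(s)$ if $s\in S_\triangle$.*

*(ii) From every state, some path in $\mathcal G'$ reaches a treated EC.*

*Proof.* For $s\in W'_\square$, call $a\in\mathrm{Av}'(s)$ *safe* if $\mathrm{Post}(s,a)\subseteq W'_\square$. By (1) for $\mathcal G'$, the action $\sigma'(s)$ is safe if $s$ is Even's, and all of $\mathrm{Av}'(s)$ is safe if $s$ is Odd's. So the safe actions define a graph on $W'_\square$ in which every vertex has a successor. An EC within $(W'_\square,\mathrm{Av}')$ uses only safe actions and lies in one SCC of this graph. Hence the bottom maximal ones are precisely the bottom SCCs, each with all its safe actions. This proves (i). It also proves (ii) for states in $W'_\square$, and dually for states in $W'_\triangle$.

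For any other state, fix optimal memoryless strategies of both players in $\mathcal G'$, and follow a path to a bottom SCC $B$ of the resulting Markov chain. From $B$, the set of states visited infinitely often is almost surely $B$. So the states of $B$ have value $0$ or $1$ in $\mathcal G'$, and the previous case applies. ∎

### 4.3 Example

Let $\mathcal G_0$ be the following game.

| State | Owner | Priority | Actions |
|---|---|---|---|
| $q$ | Odd | 0 | $\alpha$: to $q$; $\quad\beta$: to $r$; $\quad\gamma$: to $w,z$ with probabilities $\frac34,\frac14$ |
| $r$ | Even | 0 | $\alpha$: to $q$; $\quad\beta$: to $r,w,z$ with probabilities $\frac12,\frac14,\frac14$ |
| $w$ | Even | 0 | $\alpha$: to $w$ |
| $z$ | Even | 1 | $\alpha$: to $z$ |

We write functions as tuples in the order $(q,r,w,z)$. Even wins exactly when $z$ is avoided. From $q$ or $r$, Even secures $\frac34$ by always playing $\alpha$, and Odd concedes at most $\frac34$ by playing $\gamma$. Thus $\mathcal V=(\frac34,\frac34,1,0)$.

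**Proposition 4.3.** *The original algorithm does not terminate on $(\mathcal G_0,q,\varepsilon)$ for any $0<\varepsilon\le\frac18$.*

*Proof.* Let $x_i:=\frac12-2^{-i}$, so that $x_1=0$ and $x_i=\frac12x_{i-1}+\frac14$. We show by induction that $\ell_i=(x_i,x_i,1,0)$ for all $i\ge1$, and that
$$u_1=(1,1,1,0),\qquad u_2=(\tfrac34,1,1,0),\qquad u_i=(\tfrac34,\tfrac34,1,0)\quad(i\ge3).$$

In iteration 1 all actions are tied, so $\mathcal G'=\mathcal G_0$, $W'_\square=\{w\}$ and $W'_\triangle=\{z\}$. Lines 9 and 11 set $\ell_1(w)=1$ and $u_1(z)=0$, as required.

In iteration $i\ge2$, Line 4 produces the stated $u_i$ and the lower bound $(x_{i-1},x_i,1,0)$. The actions $\alpha,\beta,\gamma$ at $q$ then have estimates $x_{i-1}<x_i<\frac34$, so $\mathrm{Av}'(q)=\{\alpha\}$. Hence $q,w,z$ are absorbing in $\mathcal G'$. Each action at $r$ can lead to one of them, so $r$ lies in no EC of $\mathcal G'$. The treated ECs are therefore the three self-loops. Those at $w$ and $z$ change nothing. The one at $q$ is winning for Even, and Line 9 raises the lower bound at $q$ to $\min(x_i,\frac34)=x_i$. This completes the induction.

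Consequently $u_i(q)-\ell_i(q)>\frac14\ge2\varepsilon$ for all $i$. ∎

**Example 4.4.** On the same input, the repaired algorithm has the same first iteration. In iteration 2, the estimates at $q$ are $0,\frac14,\frac34$ and the tolerance is $\frac12$, so $\mathrm{Av}'(q)=\{\alpha,\beta\}$. Both actions at $r$ are kept. Line 9 now treats an EC on $\{q,r\}$, where Odd's only exit is $\gamma$. Hence $\ell_2(q)=u_2(q)=\frac34$, and the algorithm returns the exact value.

### 4.4 Correctness and Convergence

The two lemmas of this section hold for arbitrary tolerances $\eta_i\ge0$. The first condenses the soundness argument of [13].

**Lemma 4.5.** *Every iteration $i$ satisfies*
$$\ell_{i-1}\le\Phi\ell_{i-1}\le\ell_i\le\mathcal V\le u_i\le\Phi u_{i-1}\le u_{i-1}.$$

*Proof.* Line 9 never decreases the lower bound. By duality, it thus suffices to show that the current lower bound $f$ always satisfies $f\le\Phi f$ and $f\le\mathcal V$. This holds for $\bot$, and Line 4 preserves it by monotonicity and (1).

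Suppose Line 9 turns $f$ into $f'$, using $E$ and $c:=\mathrm{Exit}_\triangle(E,f)$. Since $f\le\Phi f\le\Phi f'$ and $f\le\mathcal V$, we only need $c\le\Phi f'$ and $c\le\mathcal V$ on $S_E$.

Every action of $E$ has $\phi_{f'}\ge c$, because $f'\ge c$ on $S_E$. Every exit of Odd has $\phi_{f'}\ge\phi_f\ge c$. This covers at least one action at each of Even's states in $S_E$, and all actions at each of Odd's. Hence $c\le\Phi f'$ on $S_E$.

Next, from a state of $S_E$, let Even follow $\sigma'$ until Odd takes an exit of $E$, and follow $\sigma^*$ afterwards. By Lemma 4.2(i), the play stays in $E$ until such an exit. Plays without an exit are plays of $\mathcal G'$ that start in $W'_\square$ and follow $\sigma'$, so those lost by Even have probability $0$. After an exit $(s,a)$, Even wins with probability at least $\phi_{\mathcal V}(s,a)\ge\phi_f(s,a)\ge c$. So Even wins with probability at least $c$, in particular against $\tau^*$. Hence $c\le\mathcal V$ on $S_E$. ∎

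Let $n:=|S|$, let $p$ be the least positive transition probability of $\mathcal G$, and put $C:=3n/p^n$.

**Lemma 4.6 (small movement implies small gap).** *If iteration $i$ satisfies $\|\ell_i-\ell_{i-1}\|\le\eta_i$ and $\|u_i-u_{i-1}\|\le\eta_i$, then $\|u_i-\ell_i\|\le C\eta_i$.*

*Proof.* Write $\eta:=\eta_i$. Let $\ell:=\Phi\ell_{i-1}$ and $u:=\Phi u_{i-1}$ be the functions used in Line 5, and put $g:=u-\ell$. By Lemma 4.5 we have $0\le u_i-\ell_i\le g$, so it suffices to bound $\|g\|$. That lemma and the hypothesis also give $\ell_{i-1}\le\ell\le\ell_i\le\ell_{i-1}+\eta$. As $\Phi$ is monotone and nonexpansive, we obtain the following inequalities, those for $u$ by duality:
$$\ell_i\le\ell+\eta,\qquad \ell\le\Phi\ell\le\ell+\eta,\qquad u_i\ge u-\eta,\qquad u\ge\Phi u\ge u-\eta. \tag{3}$$

*Step 1: $g\le\eta$ on every treated EC.* By duality, let $E\in\mathrm{BMEC}(W'_\square,\mathrm{Av}')$. Suppose Odd has an exit of $E$, and choose one, $(s,a)$, that minimizes $\phi_\ell$. Line 9 is applied to a function that is at least $\ell$, so $\ell_i(s)\ge\phi_\ell(s,a)$. By Lemma 4.2(i), $a\notin\mathrm{Av}'(s)$. Therefore
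$$\ell_i(s)\ge\phi_\ell(s,a)>(\Phi\ell)(s)+\eta\ge\ell(s)+\eta,$$
contradicting (3). So Odd has no exit, and $\ell_i=1$ on $S_E$. By (3), $g\le1-\ell\le\eta$ there.

*Step 2: $\phi_g(s,a)\ge g(s)-3\eta$ for all $s\in S$ and $a\in\mathrm{Av}'(s)$.* If $s$ is Even's, then $\phi_u(s,a)\ge(\Phi u)(s)-\eta$ and $\phi_\ell(s,a)\le(\Phi\ell)(s)$. If $s$ is Odd's, then $\phi_u(s,a)\ge(\Phi u)(s)$ and $\phi_\ell(s,a)\le(\Phi\ell)(s)+\eta$. In both cases, subtracting and using (3) gives
$$\phi_g(s,a)\ge(\Phi u-\Phi\ell)(s)-\eta\ge g(s)-3\eta.$$

*Step 3: from a largest gap to a treated EC.* Let $h:=\|g\|-g\ge0$. For $a\in\mathrm{Av}'(s)$ and $s'\in\mathrm{Post}(s,a)$, Step 2 yields
$$p\,h(s')\le\phi_h(s,a)\le h(s)+3\eta.$$
Choose $s_0$ with $h(s_0)=0$. By Lemma 4.2(ii), some path in $\mathcal G'$ with states $s_0,\ldots,s_k$ and $k<n$ ends in a treated EC. Induction along this path gives $h(s_j)\le3j\eta/p^j$. By Step 1,
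$$\|g\|=g(s_k)+h(s_k)\le\eta+3k\eta/p^k\le C\eta.\qquad∎$$

**Theorem 4.7.** *Suppose $\eta_i\ge0$, $\eta_i\to0$ and $\sum_i\eta_i=\infty$. For every SPG $\mathcal G$, every state $s_{\rm init}$ and every $\varepsilon>0$, Algorithm 1 terminates and returns a number within $\varepsilon$ of $\mathcal V(s_{\rm init})$. For $\eta_i=1/i$, it performs at most $e^n\lceil C/(2\varepsilon)\rceil$ iterations.*

*Proof.* By Lemma 4.5, any returned number is the midpoint of an interval of length at most $2\varepsilon$ that contains $\mathcal V(s_{\rm init})$. It remains to prove termination.

Choose $N\ge1$ with $C\eta_i\le2\varepsilon$ for all $i\ge N$. By Lemma 4.5, lower bounds only rise, upper bounds only fall, and the total gap $\sum_s(u_i-\ell_i)(s)$ stays in $[0,n]$. If iteration $i\ge N$ is not the last, then $\|u_i-\ell_i\|>2\varepsilon\ge C\eta_i$. By Lemma 4.6, this iteration reduces the total gap by more than $\eta_i$. So if iteration $T>N$ is performed, then
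$$\sum_{i=N}^{T-1}\eta_i\le n.$$
The series diverges, so $T$ is bounded. For $\eta_i=1/i$, take $N=\lceil C/(2\varepsilon)\rceil$. The sum is then at least $\ln(T/N)$, whence $T\le e^nN$. ∎

### 4.5 Comparison with [13]

The convergence proof in [13] forms the limits $\ell^*,u^*$ of the bounds. It argues that the update commutes with this limit [13, Proposition 4.11], so that the limit is a fixed point [13, Proposition 4.12]. It then applies maximality inheritance to that fixed point [13, Lemma 4.13].

The first step asserts that the action sets of late iterations equal $\mathrm{Av}^*:=\mathrm{Av}[\ell^*,u^*,0]$. This fails on $\mathcal G_0$. There $\ell^*=(\frac12,\frac12,1,0)$ and $\mathrm{Av}^*(q)=\{\alpha,\beta\}$, whereas $\mathrm{Av}'(q)=\{\alpha\}$ from iteration 2 on. One iteration started at $(\ell^*,u^*)$ raises the lower bound at $q$ to $\frac34$, so the limit is not a fixed point.

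Our proof keeps the soundness argument of [13] and the idea of following a largest gap. It applies that idea inside one actual iteration. The limit, the continuity of the update and the fixed-point property are then unnecessary, and no two subgames are ever compared. Three lemmas replace the eight auxiliary statements of [13], and they also give an iteration bound.

The same lemmas recover the conclusion of [13] for the original algorithm whenever the asserted stabilization holds, even if it holds only infinitely often.

**Proposition 4.8.** *If the original algorithm terminates, its output is within $\varepsilon$ of $\mathcal V(s_{\rm init})$. If it does not terminate, then $\mathrm{Av}'=\mathrm{Av}^*$ in only finitely many iterations.*

*Proof.* The first claim follows from Lemma 4.5. In an infinite execution, that lemma shows that $\ell^*,u^*$ exist and that $(\Phi\ell_{i-1},\Phi u_{i-1})\to(\ell^*,u^*)$. Choose $\eta>0$ so small that $C\eta\le2\varepsilon$ and $\mathrm{Av}[\ell^*,u^*,\eta]=\mathrm{Av}^*$. Actions are excluded from (2) by strict inequalities, which persist near the limit. So for all large $i$,
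$$\mathrm{Av}'\subseteq\mathrm{Av}[\Phi\ell_{i-1},\Phi u_{i-1},\eta]\subseteq\mathrm{Av}^*$$
at every state, and no bound moves by more than $\eta$ in iteration $i$. If $\mathrm{Av}'=\mathrm{Av}^*$ for such an $i$, then changing $\eta_i$ from $0$ to $\eta$ leaves the execution unchanged. Lemma 4.6 gives $\|u_i-\ell_i\|\le2\varepsilon$, so the algorithm stops, a contradiction. ∎

## 5 Conclusions and Future Work

The algorithm of [13] is sound but does not always terminate. With tolerance $1/i$ in its choice of actions, it solves the quantitative SPG problem on all inputs, because an iteration that barely moves the bounds leaves only a small gap.

We have not optimized the iteration bound. It remains to find out which tolerances work best in practice, and whether Lemma 4.6 has an analogue for reward objectives.

## References

1. Asadi, A., Chatterjee, K., Ibsen-Jensen, R., Totzke, P.: Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612 (2026)
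2. Baier, C., Katoen, J.-P.: Principles of Model Checking. MIT Press (2008)
3. Chatterjee, K., Henzinger, T.A.: Strategy improvement and randomized subexponential algorithms for stochastic parity games. In: STACS 2006. LNCS, vol. 3884, pp. 512–523. Springer (2006)
4. Chatterjee, K., Jurdziński, M., Henzinger, T.A.: Simple stochastic parity games. In: CSL 2003. LNCS, vol. 2803, pp. 100–113. Springer (2003)
5. Chatterjee, K., Jurdziński, M., Henzinger, T.A.: Quantitative stochastic parity games. In: SODA 2004, pp. 121–130. SIAM (2004)
6. Federgruen, A., Schweitzer, P.J.: Non-stationary Markov decision problems with converging parameters. Report BW 90/78, Mathematisch Centrum, Amsterdam (1978)
7. Federgruen, A., Schweitzer, P.J.: Successive approximation methods for solving nested functional equations in Markov decision problems. Math. Oper. Res. 9(3), 319–344 (1984)
8. Haddad, S., Monmege, B.: Interval iteration algorithm for MDPs and IMDPs. Theor. Comput. Sci. 735, 111–131 (2018)
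9. Hahn, E.M., Schewe, S., Turrini, A., Zhang, L.: A simple algorithm for solving qualitative probabilistic parity games. In: CAV 2016. LNCS, vol. 9780, pp. 291–311. Springer (2016)
10. Hahn, E.M., Schewe, S., Turrini, A., Zhang, L.: Synthesising strategy improvement and recursive algorithms for solving 2.5 player parity games. In: VMCAI 2017. LNCS, vol. 10145, pp. 266–287. Springer (2017)
11. Kelmendi, E., Krämer, J., Křetínský, J., Weininger, M.: Value iteration for simple stochastic games: Stopping criterion and learning algorithm. In: CAV 2018. LNCS, vol. 10981, pp. 623–642. Springer (2018)
12. Křetínský, J., Meggendorfer, T., Weininger, M.: Stopping criteria for value iteration on stochastic games with quantitative objectives. In: LICS 2023, pp. 1–14. IEEE (2023)
13. Phalakarn, K., Hasuo, I.: Value iteration for stochastic parity games. arXiv:2607.18355 (July 2026)
14. Phalakarn, K., Tsai, Y.C., Hasuo, I.: Widest path games and maximality inheritance in bounded value iteration for stochastic games. In: ATVA 2025. LNCS, vol. 16145, pp. 109–131. Springer (2025)
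15. Zielonka, W.: Perfect-information stochastic parity games. In: FoSSaCS 2004. LNCS, vol. 2987, pp. 499–513. Springer (2004)
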